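# Wink: The Exact Price of Degrees in Link Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mechanisms for link local differential privacy, such as Blink, divide each node's privacy budget between a noisy degree and randomized response on its adjacency list. Since both reports describe the same list, one may expect a jointly designed mechanism to avoid paying twice. We show that it cannot, for graphs with independent links, once the link error per node is large. First, no protocol whose degree errors have tails as light as Blink's estimates links asymptotically better than Blink's reports allow. This covers interactive protocols and bounded link losses, with an explicit finite bound. Second, we determine the exact trade-off among link recall, false positive rate and mean squared degree error at large budgets. On sparse graphs, in the range of budgets where links first become recoverable, degree error $\sigma^2$ multiplies the optimal link error by exactly $\big((1+\sqrt{1+4\sigma^2})/(2\sigma)\big)^4$. A one-round mechanism, Wink, attains this trade-off with less than half of Blink's degree variance, and a trusted curator cannot improve on it.

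## 1 Introduction

Learning on a graph uses two kinds of structural information. Links decide which nodes exchange messages in a graph neural network (GNN), and degrees decide how those messages are scaled. When links record private relationships, link local differential privacy (LDP) [14] lets an untrusted server collect both from the nodes.

Blink, by Zhu, Tan and Xiao [18], has each node split its budget as $\varepsilon=\varepsilon_a+\varepsilon_d$. The node applies randomized response (RR) to its adjacency list with budget $\varepsilon_a$, and reports its degree through the Laplace mechanism with budget $\varepsilon_d$. Related splits appear in [5, 8, 17]. This is expensive. In a large friendship network, the server believes a link only when both endpoints report it, so spending $\varepsilon_d=1$ on degrees multiplies the number of false links by about $e^2$.

Earlier work asks how to choose the split. We ask whether it is needed: *can one protocol give the link accuracy of the whole budget and accurate degrees as well, and if not, what is the least that degrees can cost?*

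**Challenges.** The tightness of basic composition does not answer this. It concerns the privacy of two given mechanisms run independently, whereas a joint mechanism may correlate its noise arbitrarily. For example, it may choose bit flips that cancel in the degree. Bounds up to constant factors do not answer it either, because the price is itself a constant factor. Finally, every link belongs to two lists, so the posterior distribution couples all the nodes.

**Contribution.** We prove two converses to composition and give a mechanism that matches the second.

- If degree errors have exponential tails of rate $\varepsilon_d$, then all of $\varepsilon_d$ is lost to link estimation. Blink's client is therefore asymptotically optimal among all interactive link LDP protocols, for every value of its split (Theorem 4.2 and Corollary 4.3).
- If only the mean squared degree error is constrained, Blink is not optimal. We propose Wink, a one-sided Blink, which splits the budget differently for insertions and deletions. At large budgets it attains the exact optimal trade-off, even compared with a trusted curator (Theorem 4.5 and Corollary 4.6).

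**Paper organization.** Sections 2 and 3 give the model and the question. Section 4 presents Wink and states the results, and Section 5 evaluates the formulas. Section 6 discusses earlier work and Section 7 concludes. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Link local differential privacy

A simple undirected graph on nodes $1,\dots,n$ has adjacency matrix $A$ and degrees $d_i=\sum_jA_{ij}$. There are $N=\binom n2$ pairs, and node $i$ holds row $i$ of $A$. The *transcript* $T$ of a protocol contains all messages and the server's coins. Logarithms are natural.

**Definition 2.1 ($\varepsilon$-link LDP protocol).** A protocol is $\varepsilon$-link LDP if, for all input lists $a_1,\dots,a_n$, whether or not they are mutually consistent, $T$ has density $\prod_iF_i(t,a_i)$ with respect to a fixed measure, where

$$0<F_i(t,a)\le e^{\varepsilon}F_i(t,a')\quad\text{whenever $a,a'$ differ in one bit.}$$

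This includes the one-round randomizers of [18]. It also includes adaptive protocols in which the budgets of each node's messages add up to at most $\varepsilon$. There, $F_i$ is the product of the likelihood ratios of node $i$'s messages relative to the empty list.

A trusted curator's mechanism is *$(\varepsilon',\eta)$-edge DP* if $\Pr[T\in S\mid A]\le e^{\varepsilon'}\Pr[T\in S\mid A']+\eta$ for all events $S$ and all graphs $A,A'$ differing in one link. Every $\varepsilon$-link LDP protocol is $(2\varepsilon,0)$-edge DP [9].

### 2.2 The Blink mechanism

RR with budget $\lambda$ flips a bit with probability $1/(1+e^\lambda)$. Blink's server receives two independent RR reports of each $A_{ij}$, with $\lambda=\varepsilon_a$, and the values $d_i+\mathrm{Laplace}(0,1/\varepsilon_d)$. It fits prior link probabilities to the noisy degrees using the $\beta$-model, and then updates each of them with the two reports.

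## 3 Problem Statement

Links are independent, with $\Pr[A_{ij}=1]=p_{ij}\in(0,1)$. This includes every $\beta$-model. Our lower bounds allow the protocol to know all the $p_{ij}$. From $T$, the server computes link estimates $\hat A_{ij}=\hat A_{ji}\in[0,1]$ and degree estimates $\hat d_i\in\mathbb R$. The two need not be consistent with each other. We write $D_i=d_i-\hat d_i$.

**Link risk.** Fix losses $\ell_{ij}:\{0,1\}\times[0,1]\to[0,1]$ with $\ell_{ij}(0,0)=\ell_{ij}(1,1)=0$, and let

$$R=\sum_{i<j}\mathrm E\,\ell_{ij}(A_{ij},\hat A_{ij}).$$

For absolute loss, $2R=\mathrm E\|\hat A-A\|_{1,1}$ is the utility metric of [18]. Let $R_\lambda$ be the least risk achievable from two independent RR reports of each link with budget $\lambda$. Blink's reports, decoded with the true prior, thus give risk $R_{\varepsilon_a}$.

**Link detection.** For binary $\hat A$, the recall and false positive rate are

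$$\mathrm{TPR}=\frac1N\sum_{e}\Pr[\hat A_e=1\mid A_e=1],\qquad \mathrm{FPR}=\frac1N\sum_e\Pr[\hat A_e=1\mid A_e=0],$$

where $e$ ranges over all pairs.

**Degree accuracy.** We measure tails and mean squared error by

$$\Lambda_i(\theta)=\log\mathrm E e^{\theta D_i}+\log\mathrm Ee^{-\theta D_i},\qquad \mathrm{MSE}=\frac1n\sum_i\mathrm ED_i^2 .$$

The goal is to find the best link accuracy compatible with a given degree accuracy, over all protocols.

## 4 Our approach

Privacy bounds the likelihood ratio of a link from above and from below. In a sparse graph the upper bound is the scarce resource, since it controls false positives. The lower bound controls missed links, and at large budgets it has room to spare. Wink uses this room to remove one tail of the degree noise.

### 4.1 Client-side noise injection

Wink has two parameters $\theta_+,\theta_-\in(0,\varepsilon)$.

> **Algorithm 1: Wink, run by node $i$**
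>
> 1. Set $\lambda_\pm=\varepsilon-\theta_\pm$, $\ \alpha_1=\dfrac{1-e^{-\lambda_-}}{1-e^{-\lambda_+-\lambda_-}}$ and $\alpha_0=e^{-\lambda_+}\alpha_1$.
> 2. Independently for each $j\ne i$, draw $\tilde A_{ij}\sim\mathrm{Bernoulli}(\alpha_{A_{ij}})$.
> 3. Draw independent $G_+,G_-$ with $\Pr[G_\pm=k]\propto e^{-\theta_\pm k}$ for $k=0,1,\dots$
> 4. Send $\tilde A_i$ and $\tilde d_i=d_i+G_+-G_-$.

**Theorem 4.1.** *Wink is $\varepsilon$-link LDP.*

Basic composition would charge $\varepsilon+|\theta_+-\theta_-|$ for the same reports.

### 4.2 Server-side denoising

The server outputs $\hat A_{ij}=\tilde A_{ij}\tilde A_{ji}$ and $\hat d_i=\tilde d_i-\mathrm E[G_+-G_-]$. It needs no prior. A geometric variable with rate $\theta$ has variance

$$V(\theta)=\frac{e^{-\theta}}{(1-e^{-\theta})^2}=\frac1{4\sinh^2(\theta/2)}=\sum_{r\ge1}re^{-r\theta},$$

so

$$\mathrm{TPR}=\alpha_1^2\ge1-2e^{\theta_--\varepsilon},\qquad \mathrm{FPR}=\alpha_1^2e^{2\theta_+-2\varepsilon},\qquad \mathrm{MSE}=V(\theta_+)+V(\theta_-).\tag{1}$$

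Solving $V(\theta)=s$ gives $e^{2\theta}=\Gamma(s)$, where

$$\Gamma(s)=\left(\frac{1+\sqrt{1+4s}}{2\sqrt s}\right)^4 .$$

### 4.3 Theoretical analysis for utility

**Degrees with exponential tails.** Our first bound holds for every $n$, every prior and every budget.

**Theorem 4.2.** *Let $0<\theta<\varepsilon$ and $\lambda=\varepsilon-\theta$. Every $\varepsilon$-link LDP protocol with finite $\Lambda_i(\theta)$ satisfies*

$$R_{\lambda}\le R+C\sqrt{R\sum_i\Lambda_i(\theta)},\qquad C=C(\theta,\lambda)=\frac{2e^{2\theta}\sqrt{2+\theta}}{(1-e^{-2\lambda})^2}.$$

**Corollary 4.3.** *Let $\varepsilon=\varepsilon_a+\varepsilon_d$ with both parts positive, and suppose $\bar r=R_{\varepsilon_a}/n\ge2$. If an $\varepsilon$-link LDP protocol has $\Pr[|D_i|>s]\le Me^{-\varepsilon_ds}$ for all $i$ and $s\ge0$, where $M\ge1$, then*

$$\frac R{R_{\varepsilon_a}}\ge1-\frac{2\varepsilon_d}{\bar r}-C(\varepsilon_d,\varepsilon_a)\sqrt{\frac{2\log(M\bar r)}{\bar r}} .$$

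*Remark 4.4 (Implications of Theorem 4.2).* Blink's client meets the tail condition with $M=1$ and allows risk $R_{\varepsilon_a}$. For fixed $\varepsilon_d$ and $\varepsilon_a$ bounded away from zero, it is therefore optimal up to a factor $1-O(\sqrt{\log\bar r/\bar r})$, where $\bar r$ is its link risk per node. Correlated noise, interaction and node-specific splits bring no first-order gain.

The statement has content even when $\varepsilon$ is too small to recover links. If all $p_{ij}\le\frac12$, the class-balanced loss $\ell_{ij}(1,z)=1-z$, $\ell_{ij}(0,z)=zp_{ij}/(1-p_{ij})$ gives $\bar r=\bar d/(1+e^{\varepsilon_a})$, where $\bar d$ is the mean degree.

**Degrees with small variance.** Now let $n\to\infty$, allowing $\varepsilon$ and the prior to depend on $n$. We assume

$$m:=n\min_e\min\{p_e,\ (1-p_e)e^{-2\varepsilon}\}\to\infty.\tag{2}$$

Roughly, each node has many links, and many false links survive even RR with the whole budget.

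**Theorem 4.5.** *Fix $\rho\in(0,1]$ and $\sigma>0$.*

*(a) Assume (2). Every sequence of $(2\varepsilon,o(1))$-edge DP mechanisms with $\mathrm{TPR}\to\rho$ and $\limsup\mathrm{MSE}\le\sigma^2$ has*

$$\liminf\ e^{2\varepsilon}\,\mathrm{FPR}\ \ge\ \rho\,\Gamma(\sigma^2/\rho).$$

*(b) If $\varepsilon\to\infty$, a one-round $\varepsilon$-link LDP protocol attains this bound. It is Wink when $\rho=1$, and Wink with one public coin otherwise.*

**Corollary 4.6.** *Let all $p_{ij}=d/n$ with $d\le\sqrt n$, and suppose that*

$$\tfrac12\log(n/d)+\omega(1)\le\varepsilon\le\tfrac12\log n-\omega(1).$$

*Subject to $\limsup\mathrm{MSE}\le\sigma^2$, the optimal link error is*

$$\mathrm E\|\hat A-A\|_{1,1}=\big(\Gamma(\sigma^2)+o(1)\big)\,n^2e^{-2\varepsilon},$$

*both for $\varepsilon$-link LDP protocols and for $(2\varepsilon,o(1))$-edge DP curators.*

*Remark 4.7 (Implications of Theorem 4.5).* In this range, RR with the whole budget has error $(1+o(1))n^2e^{-2\varepsilon}$. Hence $\Gamma(\sigma^2)$ is the price of degrees. At $\sigma=1$ it is the fourth power of the golden ratio. For the same link error, Blink takes $\varepsilon_d=\theta_+$ and reports degrees with variance $2/\theta_+^2>2V(\theta_+)$.

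The upper end of the range is sharp. Suppose $\varepsilon\ge\frac12\log n+\omega(1)$, run RR with the whole budget, and keep the links reported twice. The number of errors at a node is binomial with mean at most $ne^{-2\varepsilon}+2de^{-\varepsilon}\to0$. Row sums then have $\mathrm{MSE}\to0$, so degrees are free. In particular, (2) cannot be dropped.

*Remark 4.8 (Limitations).* The results assume independent links and need a large link error per node, so they leave bounded-degree graphs open. Corollary 4.3 concerns Blink's client and does not analyze its fitted prior. Theorem 4.5(a) holds for bounded $\varepsilon$, but we prove it tight only when $\varepsilon\to\infty$. We make no claim about the accuracy of a GNN trained on these estimates.

### 4.4 Technical novelty

Both converses rest on the same observation. An accurate degree estimate leaves little uncertainty, and that uncertainty is shared among many doubtful links. Conditioning on one of them therefore barely changes the posterior law of the degree. Yet inserting the link shifts the degree by one, and privacy must pay for this shift on top of the evidence about the link.

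For Theorem 4.2, we place the nodes on a circle and hide, at the two endpoints of a pair, the links into complementary arcs. The likelihood then factors exactly between the endpoints. The arcs at each node are also nested, so a single martingale controls its whole row. For a curator there is no such factorization. We instead reveal a few random links and degrees, and show that the resulting approximate independence persists along the true links.

## 5 Numerical comparison

The values below come from the formulas; we ran no experiments. The table gives the limit of $e^{2\varepsilon}\mathrm{FPR}$ at full recall when the reported degrees have variance $\sigma^2$.

| $\sigma^2$ | Blink, $e^{2\sqrt2/\sigma}$ | Blink with two-sided geometric noise, $\Gamma(\sigma^2/2)$ | Wink (optimal), $\Gamma(\sigma^2)$ |
|---|---|---|---|
| 1/4 | 286 | 98.0 | 34.0 |
| 1 | 16.9 | 13.9 | 6.85 |
| 4 | 4.11 | 4.00 | 2.69 |
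| 16 | 2.03 | 2.02 | 1.65 |

At a finite budget, Wink gives up some recall. For $\varepsilon=8$, keeping the links reported twice by Blink with $\varepsilon_d=1$ gives $(\mathrm{TPR},\mathrm{FPR},\mathrm{MSE})=(0.998,\ 8.3\cdot10^{-7},\ 2)$. Wink with $(\theta_+,\theta_-)=(1,3)$ gives $(0.987,\ 8.2\cdot10^{-7},\ 0.98)$.

## 6 Related work

**Budget allocation in private graph collection.** LF-GDPR [17] optimizes the split between lists and degrees for a target statistic. DPRR [8] chooses it to control degree variance, Blink [18] tunes it by grid search, and LDPGraph [5] adds a third share for triangle counts. These works choose within the family of split mechanisms. We know of no earlier comparison of that family with arbitrary protocols.

**Exact optimality in differential privacy.** The closest result is that of Kairouz, Oh and Viswanath [11], who prove that RR is optimal among interactive protocols when each party holds one bit. Applied to the endpoints of a link, it gives $R\ge R_\varepsilon$, the case $\theta=0$ of Theorem 4.2. Our interpolation step extends their extreme-point argument to likelihood ratios outside the permitted interval. Ghosh, Roughgarden and Sundararajan [7] prove that two-sided geometric noise is optimal for a single count. Each result treats one of our two tasks alone.

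**Lower bounds and composition.** The optimal composition theorem [12] determines the privacy of given mechanisms. Fingerprinting arguments [2] bound the order of the error for many queries. Abowd et al. [1] find a conflict between point queries and their sum, which arises from requiring the output to be a dataset. We impose no such requirement. Lower bounds under link LDP are known for subgraph counts [4, 6].

**Asymmetric noise.** Asymmetric RR is used in [10, 16], and one-sided noise under approximate privacy in [3]. Accounting separately for insertions and deletions is also a standard practice. What is new in Wink is that the two asymmetries offset each other under pure privacy, and that the combination is optimal.

**Proof techniques.** Revealing random variables to remove correlations is the pinning method of Montanari [13] and of Raghavendra and Tan [15]. The quadratic test function in Lemma A.4 is in the spirit of the Hammersley–Chapman–Robbins inequality.

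## 7 Conclusion

When each node has many uncertain links, accurate degrees must be paid for out of the link budget. For exponential tails the price is the one Blink pays. For mean squared error at large budgets it is the smaller price paid by Wink. Two cases remain open: the exact variance trade-off at bounded $\varepsilon$, and the best joint mechanism when each node has only a bounded number of link errors.

## A Complete proofs

### A.1 Proof of Theorem 4.1

Change one bit of the list from $0$ to $1$. The probability of $\tilde A_i$ is multiplied by $\alpha_1/\alpha_0=e^{\lambda_+}$ or by $(1-\alpha_1)/(1-\alpha_0)=e^{-\lambda_-}$.

Up to one common constant, $\Pr[G_+-G_-=k]$ equals $e^{-\theta_+k}$ for $k\ge0$ and $e^{\theta_-k}$ for $k\le0$. So the probability of $\tilde d_i$ is multiplied by $e^{\theta_+}$ or $e^{-\theta_-}$. The product of the two factors lies in $[e^{-\lambda_--\theta_-},e^{\lambda_++\theta_+}]=[e^{-\varepsilon},e^{\varepsilon}]$. ∎

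### A.2 Proof of Theorem 4.2

Number the nodes modulo $n$. For $i\ne j$, let $K_{ij}=\{j+1,\dots,i-1\}$ be the possibly empty open arc from $j$ to $i$. The arcs $K_{ij}$ and $K_{ji}$ partition the other $n-2$ nodes. Put

$$u=(A_{ik})_{k\in K_{ij}},\qquad u'=(A_{jk})_{k\in K_{ji}}.$$

Let $W$ consist of $T$ and all links other than $A_{ij},u,u'$, and let $\mathcal G_{ij}=\sigma(W,u')$.

For $a,b\in\{0,1\}$, define a probability measure $P_{ab}$ as follows. Draw all links other than $\{i,j\}$ from the prior, give node $i$ the value $a$ for this pair and node $j$ the value $b$, and run the protocol. Then $P_{aa}$ is the true law given $A_{ij}=a$. Write $\mathrm E_0$ for expectation under $P_{00}$.

**Lemma A.1.** *There are functions $x=x_{ij}$ and $y=x_{ji}$ of $W$, and a function $y'$ of $(W,u')$, all valued in $[e^{-\varepsilon},e^\varepsilon]$, such that $dP_{ab}/dP_{00}$ equals $x^ay^b$ on $\sigma(W)$ and $x^a(y')^b$ on $\mathcal G_{ij}$. In particular,*

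$$\mathrm E_0x=\mathrm E_0y=\mathrm E_0[xy]=1,\qquad \mathrm E_0[y'\mid W]=y.$$

*Proof.* Fix $W$ and suppress it from the notation. The list of $i$ depends only on $(a,u)$, and that of $j$ only on $(b,u')$. The list of $k\in K_{ij}$ depends only on $A_{ik}$, because $A_{jk}$ is part of $W$. The same holds for $K_{ji}$ with $i,j$ exchanged. Up to a factor depending only on $W$, the density of $(W,u,u')$ under $P_{ab}$ is therefore

$$F_i(a,u)\,g(u)\cdot F_j(b,u')\,g'(u').\tag{3}$$

Here $g(u)$ is the prior probability of $u$ times $\prod_{k\in K_{ij}}F_k$, and $g'$ is analogous. Take

$$x=\frac{\sum_uF_i(1,u)g(u)}{\sum_uF_i(0,u)g(u)},\qquad y=\frac{\sum_{u'}F_j(1,u')g'(u')}{\sum_{u'}F_j(0,u')g'(u')},\qquad y'=\frac{F_j(1,u')}{F_j(0,u')}.$$

Definition 2.1 gives their range. ∎

Let $v(z)=(|\log z|-\lambda)_+$ measure how far $z$ lies outside $[e^{-\lambda},e^\lambda]$. Then $v(x),v(y),v(y')\le\theta$. The next lemma shows that accurate degrees make $v(x)$ small on average. Define

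$$\pi_{ij}=\Pr[A_{ij}=1\mid\mathcal G_{ij}],\qquad \kappa_{ij}=\mathrm E\big[v(x_{ij})^2\min\{\pi_{ij},1-\pi_{ij}\}\big].$$

**Lemma A.2.** *For each $i$, $\ \sum_{j\ne i}\kappa_{ij}\le2(2+\theta)\Lambda_i(\theta)$.*

*Proof.* Fix a sign $s=\pm1$. For a given $j$, write $\pi=\pi_{ij}$ and set

$$z_s(a)=\mathrm E[e^{s\theta D_i}\mid\mathcal G_{ij},A_{ij}=a],\qquad h_s=\log\frac{z_s(1)}{z_s(0)},\qquad \chi(h)=\log(1-\pi+\pi e^h)-\pi h .$$

As $j$ runs through $i+1,\dots,i-1$, the fields $\mathcal G_{ij}$ reveal row $i$ one entry at a time. Adjoining the last entry gives $\sigma(T,A)$. Revealing $A_{ij}$ decreases $\log\mathrm E[e^{s\theta D_i}\mid\cdot\,]$, in conditional expectation, by

$$\log\big((1-\pi)z_s(0)+\pi z_s(1)\big)-(1-\pi)\log z_s(0)-\pi\log z_s(1)=\chi(h_s).$$

Telescoping, and applying Jensen's inequality to the first term, gives $\sum_j\mathrm E\chi(h_s)\le\log\mathrm Ee^{s\theta D_i}-s\theta\,\mathrm ED_i$. Adding the two signs,

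$$\sum_{j\ne i}\mathrm E[\chi(h_1)+\chi(h_{-1})]\le\Lambda_i(\theta).\tag{4}$$

Let $|u|$ count the ones in $u$. Then $D_i$ equals $A_{ij}+|u|$ plus a function of $W$. By (3),

$$xe^{h_s}=e^{s\theta}\,\frac{\sum_uF_i(1,u)g(u)e^{s\theta|u|}}{\sum_uF_i(0,u)g(u)e^{s\theta|u|}}\in[e^{s\theta-\varepsilon},e^{s\theta+\varepsilon}].$$

Thus $h_{-1}\le\lambda-\log x$ and $h_1\ge-\lambda-\log x$. It follows that $|h_s|\ge v:=v(x)$ for at least one sign.

We have $\chi\ge0$, $\chi(0)=\chi'(0)=0$ and $\chi''(h)\ge\pi(1-\pi)e^{-|h|}$. Hence

$$\chi(h_1)+\chi(h_{-1})\ge\pi(1-\pi)(e^{-v}-1+v)\ge\frac{\min\{\pi,1-\pi\}}2\cdot\frac{v^2}{2+\theta}.$$

The last step uses $e^{-v}\ge(2-v)/(2+v)$ and $v\le\theta$. Substituting in (4) proves the lemma. ∎

Fix a pair with prior $p$ and loss $\ell$, and define

$$\varphi(z)=\inf_{t\in[0,1]}\big[(1-p)\ell(0,t)+pz\,\ell(1,t)\big].$$

This function is concave, and $0\le\varphi(z)\le\min\{1-p,pz\}$. An observation with likelihood ratio $L$ has Bayes risk $\mathrm E[\varphi(L)\mid A_{ij}=0]$. Let

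$$w_{1}(z)=\frac{z-e^{-\lambda}}{e^\lambda-e^{-\lambda}},\qquad w_{-1}=1-w_1,\qquad B(x,y)=\sum_{s,t=\pm1}w_s(x)w_t(y)\varphi(e^{(s+t)\lambda}).$$

Thus $B$ is the bilinear interpolant of $\varphi(xy)$ at the corners of $[e^{-\lambda},e^\lambda]^2$. An RR report of a zero has likelihood ratio $e^{s\lambda}$ with probability $w_s(1)$. So $B(1,1)$ is this pair's contribution to $R_\lambda$.

**Lemma A.3.** *Let $c=(1-e^{-2\lambda})^{-1}$. For all $x,y>0$,*

$$B(x,y)\le e^{v(x)}\big(1+c(e^{v(y)}-1)\big)\varphi(xy).$$

*Proof.* Let $\psi\ge0$ be concave on $(0,\infty)$. Then $\psi$ is nondecreasing and $\psi(z)/z$ is nonincreasing. So the line $I\psi(z)=\sum_sw_s(z)\psi(e^{s\lambda})$ has nonnegative slope and intercept. We claim that

$$I\psi(z)\le e^{v(z)}\psi(z)\ \text{ for all } z,\qquad I\psi(z)\ge\psi(z)\ \text{ if } v(z)>0.\tag{5}$$

Concavity gives the second statement, and the first when $v(z)=0$. For $z>e^\lambda$, use $I\psi(z)\le ze^{-\lambda}\psi(e^\lambda)\le e^{v(z)}\psi(z)$. For $z<e^{-\lambda}$, use $I\psi(z)\le\psi(e^{-\lambda})\le e^{v(z)}\psi(z)$.

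If $v(y)=0$, the weights $w_t(y)$ are nonnegative. Applying (5) first in $x$ and then in $y$ gives $B\le e^{v(x)}\varphi(xy)$. Symmetrically, $v(x)=0$ gives $B\le e^{v(y)}\varphi(xy)$, which suffices because $c\ge1$.

Suppose that $v(x),v(y)>0$. Write $B=\sum_sw_s(x)J_s$, where $J_s=\sum_tw_t(y)\varphi(e^{(s+t)\lambda})$. By (5),

$$\varphi(e^{s\lambda}y)\le J_s\le e^{v(y)}\varphi(e^{s\lambda}y).$$

Let $s^*$ be the sign of $\log x$. The weight $w_{s^*}(x)$ is positive and the other is negative, so

$$B\le\sum_sw_s(x)\varphi(e^{s\lambda}y)+(e^{v(y)}-1)\,w_{s^*}(x)\varphi(e^{s^*\lambda}y).$$

The sum is at most $e^{v(x)}\varphi(xy)$ by (5). If $s^*=1$, then $w_1(x)\le ce^{v(x)}$ and $\varphi(e^\lambda y)\le\varphi(xy)$. If $s^*=-1$, then $w_{-1}(x)\le c$ and $\varphi(e^{-\lambda}y)\le e^{v(x)}\varphi(xy)$. Either case gives the bound. ∎

*Proof of the theorem.* Let $r_{ij}$ be the pair's contribution to $R$. By Lemma A.1,

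$$r_{ij}\ge\mathrm E_0\varphi(xy),\qquad r_{ij}\ge\mathrm E_0\varphi(xy'),\qquad \mathrm E_0B(x,y)=B(1,1).$$

Lemma A.3 and Bernoulli's inequality give $B\le e^{c(v(x)+v(y))}\varphi(xy)$. Hence $\varphi(xy)\ge B-c(v(x)+v(y))B_+$, and

$$B(1,1)\le r_{ij}+c\,\mathrm E_0\big[(v(x)+v(y))B_+(x,y)\big].\tag{6}$$

The function $B_+$ is convex in its second argument, and Lemma A.3 gives $B_+(x,y')\le ce^{2\theta}\varphi(xy')$. By conditional Jensen and Cauchy–Schwarz,

$$\mathrm E_0[v(x)B_+(x,y)]\le ce^{2\theta}\,\mathrm E_0[v(x)\varphi(xy')]\le ce^{2\theta}\sqrt{r_{ij}\ \mathrm E_0\big[v(x)^2\min\{1-p,pxy'\}\big]}.$$

On $\mathcal G_{ij}$, the true law has density $1-p+pxy'$ relative to $P_{00}$, and $\pi_{ij}=pxy'/(1-p+pxy')$. The last expectation is therefore $\kappa_{ij}$. Exchanging $i$ and $j$ bounds the term with $v(y)$ in the same way.

Summing (6) over pairs and using Lemma A.2,

$$R_\lambda-R\le c^2e^{2\theta}\sum_{i\ne j}\sqrt{r_{ij}\kappa_{ij}}\le c^2e^{2\theta}\sqrt{2R\cdot2(2+\theta)\sum_i\Lambda_i(\theta)}.\qquad∎$$

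### A.3 Proof of Corollary 4.3

We may assume $R\le R_{\varepsilon_a}$. Take $\theta=\varepsilon_d(1-1/\bar r)$, so that $\lambda=\varepsilon_a+\varepsilon_d/\bar r$ and $C(\theta,\lambda)\le C(\varepsilon_d,\varepsilon_a)$. Integrating the tail bound gives

$$\mathrm Ee^{\theta|D_i|}\le1+\frac{M\theta}{\varepsilon_d-\theta}\le M\bar r,$$

so $\Lambda_i(\theta)\le2\log(M\bar r)$.

Each transition probability of RR with budget $\lambda$ is at least $e^{-\varepsilon_d/\bar r}$ times the corresponding probability with budget $\varepsilon_a$. Since losses are nonnegative, $R_\lambda\ge(1-2\varepsilon_d/\bar r)R_{\varepsilon_a}$. Insert these bounds in Theorem 4.2 and divide by $R_{\varepsilon_a}=n\bar r$. ∎

### A.4 Proof of Theorem 4.5

Let $\Psi(q)=\sum_{r\ge1}rq^{r/2}$. Then $\Psi(e^{-2\theta})=V(\theta)$, and $\Psi(q)=\infty$ for $q\ge1$.

**Lemma A.4.** *For every $\gamma>0$ there is $\zeta>0$ with the following property. If $q\in[0,2]$ and distributions $\mu_1,\mu_2$ on $\mathbb Z$ satisfy*

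$$q\,\mu_1(s)\mu_2(t)\le\mu_1(s-1)\mu_2(t-1)+\zeta\quad\text{for all }s,t,\tag{7}$$

*then $\frac12(\operatorname{Var}\mu_1+\operatorname{Var}\mu_2)\ge\min\{\Psi(q),1/\gamma\}-\gamma$.*

*Proof.* First suppose that (7) holds with $\zeta=0$ and that both variances are finite. Let $q_k$ be the infimum of $\mu_k(s-1)/\mu_k(s)$ over the support of $\mu_k$. Then $q\le q_1q_2$.

For $Z\sim\mu_k$ and $f\ge0$, we have $q_k\mathrm Ef(Z)\le\mathrm Ef(Z+1)$. Taking $f(s)=(s-\mathrm EZ-b)^2$ gives

$$q_k(\operatorname{Var}Z+b^2)\le\operatorname{Var}Z+(b-1)^2 .$$

The choice $b=1$ shows that $q_k<1$. The choice $b=1/(1-q_k)$ gives $\operatorname{Var}Z\ge q_k/(1-q_k)^2=\sum_rrq_k^r$. By the AM–GM inequality, applied term by term, the average of the two variances is at least $\Psi(q_1q_2)\ge\Psi(q)$.

If the lemma fails for some $\gamma$, take counterexamples with $\zeta\to0$. Their variances are at most $2/\gamma$. Translate each distribution by an integer so that its mean lies in $[0,1]$. The sequences are then tight, so along a subsequence the distributions, their means and $q$ all converge. The limit satisfies (7) with $\zeta=0$. By Fatou's lemma and the continuity of $\min\{\Psi,1/\gamma\}$, its average variance is at most $\min\{\Psi(q),1/\gamma\}-\gamma$. This contradicts the first part. ∎

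*Proof of part (a).* Let $\eta\to0$ be the additive privacy parameter, and write $\mathbf d=(d_1,\dots,d_n)$. The symbols $W$ and $\pi$ are defined afresh below.

**Step 1: revealing a few links and degrees.** An integer variable $Z$ has entropy at most $\frac12\log(2\pi e(\mathrm EZ^2+\frac1{12}))$. Apply this to $d_i-\lfloor\hat d_i\rfloor$. Since the MSE is bounded, there is a constant $h>0$ with $\sum_iH(d_i\mid T)\le hn$ for all large $n$.

Let $K=\lceil N/\sqrt m\rceil$ and $k=\lceil\sqrt n\rceil$. Draw $K$ pairs and $k$ nodes uniformly and independently, with replacement. Let $S$ consist of the pairs preceding a uniformly chosen position in the first sequence. Define $U$ independently in the same way from the second. Put $W=(T,A_S,\mathbf d_U)$.

For fixed $U$, the chain rule along the sequence of pairs shows that $\frac1N\sum_eI(\mathbf d;A_e\mid W)$ has mean at most $H(\mathbf d\mid T)/K$ over $S$. For fixed $S$ and $i$, the chain rule along the sequence of nodes shows that $\frac1n\sum_jI(d_i;d_j\mid W)$ has mean at most $H(d_i\mid T)/k$ over $U$. We can therefore fix $S$ and $U$ so that

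$$\frac1N\sum_eI(\mathbf d;A_e\mid W)\le\frac{2hn}K,\qquad\frac1{n^2}\sum_{i,j}I(d_i;d_j\mid W)\le\frac{2h}k.\tag{8}$$

Call a pair *free* if it is outside $S$ and has no endpoint in $U$. All but $o(N)$ pairs are free.

Let $Q$ be the law obtained by choosing a pair $e=\{i,j\}$ uniformly and then drawing $(A,T)$ conditionally on $A_e=1$. We use the following functions of $(e,W)$:

- $L$ is the likelihood ratio of $W$ under $A_e=1$ against $A_e=0$, and $q=e^{-2\varepsilon}L$. Under $Q$, we have $q\in(0,\infty]$ almost surely.
- $\mu_i$ is the law of $d_i$ given $W$, and $\nu$ is the law of $(d_i,d_j)$ given $W$.
- $\nu^a$ is the law of $(d_i,d_j)$ given $W$ and $A_e=a$.

These conditional laws are taken in the original model. Let $\mathcal E$ be the event that $e$ is free and $q\le2$.

**Step 2: privacy.** For free $e$, the triple $(W,\ d_i-A_e,\ d_j-A_e)$ is a function of $T$ and the other links. Those links are independent of $A_e$. So the laws of the triple given $A_e=1$ and given $A_e=0$ satisfy the $(2\varepsilon,\eta)$ privacy inequality.

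Applied to $\{q>2\}$, it gives $\Pr[q>2\mid A_e=1]\le\frac12\Pr[q>2\mid A_e=1]+\eta$. Hence $Q(\mathcal E)\to1$.

On $\mathcal E$, define

$$X=\sum_{s,t}\big(q\nu^1(s,t)-\nu^0(s-1,t-1)\big)_+ .$$

Apply the privacy inequality to the set of triples $(W,s-1,t-1)$ for which $0<q\le2$ and the summand is positive. This gives $\mathrm E_Q[X/q;\mathcal E]\le\eta$, and therefore

$$\mathrm E_Q[X;\mathcal E]\le2\eta\to0.\tag{9}$$

**Step 3: one link says little about the degrees.** Let $\tau$ be the total variation distance between $\nu^0$ and $\nu^1$, and let $\pi=\Pr[A_e=1\mid W]$. Since $\nu=\pi\nu^1+(1-\pi)\nu^0$, Pinsker's inequality gives

$$I(\mathbf d;A_e\mid W)\ge2\,\mathrm E[\pi(1-\pi)\tau^2]=2\,\mathrm E[p_e(1-\pi)\tau^2\mid A_e=1].$$

When $q\le2$, the definition of $m$ gives

$$p_e(1-\pi)=\left(\frac1{p_e}+\frac L{1-p_e}\right)^{-1}\ge\frac m{3n}.$$

Averaging over $e$ and using (8),

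$$\mathrm E_Q[\tau^2;\mathcal E]\le\frac{3hn^2}{mK}=O(m^{-1/2})\to0.\tag{10}$$

**Step 4: passing from all pairs to true links.** Let

$$\Xi=\max_{a,b\in[0,1]^n}\Big|\sum_{i\ne j}\Big(\frac{A_{ij}}{p_{ij}}-1\Big)a_ib_j\Big| .$$

The maximum is attained at one of the $4^n$ pairs of binary vectors. For each of these, grouping terms by unordered pair gives a sum of independent centered variables, each bounded by $2n/m$, with total variance at most $2n^3/m$. Bernstein's inequality and a union bound give $\mathrm E\Xi=O(n^2/\sqrt m)=o(N)$.

For any bounded symmetric array $f_{ij}(W)$,

$$\mathrm E_Qf_e=\frac1{2N}\,\mathrm E\sum_{i\ne j}\frac{A_{ij}}{p_{ij}}f_{ij}.\tag{11}$$

We use this twice. First, let $\Delta_{ij}=\sum_{s,t}(\nu(s,t)-\mu_i(s)\mu_j(t))^2$. By Pinsker's inequality, $\mathrm E\Delta_{ij}\le2I(d_i;d_j\mid W)$. For fixed $W$, take independent samples $\mathbf d^1,\dots,\mathbf d^4$ from the law of $\mathbf d$ given $W$. Expanding the square gives

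$$\Delta_{ij}=\Pr[d_i^1=d_i^2,\ d_j^1=d_j^2]-2\Pr[d_i^1=d_i^2,\ d_j^1=d_j^3]+\Pr[d_i^1=d_i^2,\ d_j^3=d_j^4].$$

Each of the three arrays is an average of arrays $a_ib_j$ with binary $a,b$. By (8) and (11),

$$\mathrm E_Q\Delta_e\le\frac1{2N}\Big(\sum_{i\ne j}\mathrm E\Delta_{ij}+4\,\mathrm E\Xi\Big)\to0.\tag{12}$$

Second, fix $\gamma>0$ and let $f_i=\min\{\operatorname{Var}\mu_i,2/\gamma\}$. Since $\hat d_i$ is a function of $W$, we have $\mathrm Ef_i\le\mathrm ED_i^2$. By (11),

$$\mathrm E_Q\frac{f_i+f_j}2\le\mathrm{MSE}+\frac{\mathrm E\Xi}{\gamma N}\le\sigma^2+o(1).\tag{13}$$

**Step 5: the limit.** Both $\nu^0$ and $\nu^1$ are pointwise within $\tau+\sqrt{\Delta_e}$ of $\mu_i\otimes\mu_j$. So on $\mathcal E$, inequality (7) holds for $\mu_i,\mu_j$ with error $X+3\tau+3\sqrt{\Delta_e}$. By (9), (10) and (12), this error tends to zero in $Q$-probability.

Put $\bar q=q$ on $\mathcal E$ and $\bar q=2$ otherwise. Note that $\frac12(f_i+f_j)$ is at least the smaller of $1/\gamma$ and the average of the two variances. Lemma A.4 and (13) now give

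$$\mathrm E_Q\min\{\Psi(\bar q),1/\gamma\}\le\sigma^2+\gamma+o(1).\tag{14}$$

Since $\hat A_e$ is a function of $W$, a change of measure gives

$$e^{2\varepsilon}\,\mathrm{FPR}\ge\mathrm E_Q[\hat A_e/q;\mathcal E]=\mathrm E_Q[\hat A_e/\bar q]-o(1).\tag{15}$$

We may assume that $\Phi=\liminf e^{2\varepsilon}\mathrm{FPR}$ is finite. Pass to a subsequence attaining it, along which $(\bar q,\hat A_e)$ converges in law to some $(q^*,Y)$ on $[0,2]\times\{0,1\}$. Then $\Pr[Y=1]=\rho$. Taking limits in (14) and letting $\gamma\to0$ gives $\mathrm E\Psi(q^*)\le\sigma^2$. Lower semicontinuity in (15) gives $\mathrm E[1/q^*;Y=1]\le\Phi$.

Thus $q^*\in(0,1)$ almost surely on $\{Y=1\}$, and $\theta^*=\mathrm E[-\frac12\log q^*\mid Y=1]$ is finite and positive. Since $V$ and the exponential are convex, Jensen's inequality yields

$$\rho V(\theta^*)\le\sigma^2,\qquad\rho e^{2\theta^*}\le\Phi.$$

As $V$ is decreasing, the first inequality means $e^{2\theta^*}\ge\Gamma(\sigma^2/\rho)$. This proves (a).

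*Proof of part (b).* Choose $\theta$ with $V(\theta)=\sigma^2/\rho$, and toss a public coin that shows heads with probability $\rho$. On heads, run Wink with $\theta_+=\theta$ and $\theta_-=\varepsilon/2$. On tails, each node sends only its degree, with two-sided geometric noise of rate $\varepsilon$, and the server outputs no links. Both branches are $\varepsilon$-link LDP, and the second has MSE $2V(\varepsilon)\to0$. By (1),

$$\mathrm{TPR}\to\rho,\qquad\mathrm{MSE}\to\rho V(\theta)=\sigma^2,\qquad e^{2\varepsilon}\,\mathrm{FPR}\to\rho e^{2\theta}=\rho\,\Gamma(\sigma^2/\rho).\qquad∎$$

### A.5 Proof of Corollary 4.6

Write $p=d/n$. The hypotheses give $p\to0$, $pe^{2\varepsilon}\to\infty$, $ne^{-2\varepsilon}\to\infty$ and $pe^\varepsilon\to0$. In particular, (2) holds. Randomized rounding preserves expected absolute error, so we may take $\hat A$ to be binary. Then

$$\mathrm E\|\hat A-A\|_{1,1}=n(n-1)\big[p(1-\mathrm{TPR})+(1-p)\,\mathrm{FPR}\big].$$

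Along any subsequence on which this is $O(n^2e^{-2\varepsilon})$, we have $1-\mathrm{TPR}=O(1/(pe^{2\varepsilon}))\to0$. Theorem 4.5(a) with $\rho=1$ gives the lower bound.

For the upper bound, run Wink with $V(\theta_+)=\sigma^2$ and $\theta_-=-\frac12\log(pe^\varepsilon)$. Then $\theta_-\to\infty$, and eventually $\theta_-<\varepsilon/2$. By (1), $\mathrm{MSE}\to\sigma^2$ and $e^{2\varepsilon}\mathrm{FPR}\to\Gamma(\sigma^2)$, while

$$p(1-\mathrm{TPR})\le2e^{-2\varepsilon}\sqrt{pe^\varepsilon}=o(e^{-2\varepsilon}).\qquad∎$$
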